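\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uT}{\underline{T_k}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\K}{\mathcal{K}}

\title{Sharp limits of the MINRES-QLP condition estimate,
       and a correction by one cosine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MINRES-QLP estimates the smallest singular value $\sigma$ of the Lanczos
matrix by the smallest diagonal that has appeared in its unpivoted QLP
factors. We determine how wrong this estimate can be in exact arithmetic.
Suppose that after $k$ iterations the Lanczos matrix has full column rank
and condition number $\kappa$, and its square part has at most $\nu$
negative eigenvalues. Up to absolute constants, the worst ratio of the
estimate to $\sigma$ is $\min\{k,\kappa,\sqrt{(\nu+1)\kappa}\}^{1/2}$.
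The reported condition number can therefore be of order $\kappa^{1/2}$ on
indefinite systems and $\kappa^{3/4}$ on positive definite systems, but
of no smaller order. As $\kappa\to\infty$, the ratio is bounded to
leading order by $(27/16)^{1/4}\kappa^{1/2}$ in general, and by
$\sqrt2\,\kappa^{1/4}$ at the last iteration on a positive definite
system. Neither constant can be reduced.

The loss can be removed with a few scalar operations. If the last
diagonal of each factor is multiplied by the cosine of the next right
reflector, the running minimum always lies between $\sigma$ and
$4\sigma$. The constant $4$ is best possible for this estimate.
\end{abstract}

\begin{keywords}
MINRES-QLP, Lanczos process, QLP decomposition, condition estimation,
rank-revealing factorization, Hardy inequality
\end{keywords}

\begin{AMS}
15A12, 15A45, 47B36, 65F10, 65F35
\end{AMS}

\section{Introduction}\label{sec:intro}

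Let $A\in\mathbb{R}^{n\times n}$ be symmetric, possibly indefinite or
singular, and let $b\ne0$. The solver MINRES-QLP of Choi, Paige, and
Saunders \cite{CPS11} treats $Ax\approx b$ by factorizing the
$(k+1)\times k$ Lanczos matrix $\uT$ as
\begin{equation}\label{eq:qlp}
  Q_k\uT=\begin{bmatrix}R_k\\0\end{bmatrix},\qquad R_kP_k=L_k,
\end{equation}
with $Q_k$ and $P_k$ orthogonal, $R_k$ upper triangular, and $L_k$ lower
triangular. The smallest modulus $\gmin$ among the diagonals of
$L_1,\dots,L_k$ serves as an estimate of $\sigma_k\equiv\sigma_{\min}(\uT)$.
It leads to an estimate of $\kappa_k\equiv\norm{\uT}/\sigma_k$, which
controls one stopping rule and the switch from MINRES \cite{PS75} to the
QLP updates. Our subject is the loss
\begin{equation}\label{eq:loss}
  \Lambda_k\equiv\gmin/\sigma_k .
\end{equation}

Stewart's QLP decomposition \cite{S99} uses column pivoting; its
convergence was analyzed by Huckaby and Chan \cite{HC03}. Short
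recurrences rule out pivoting in \eqref{eq:qlp}. It is reported in
\cite[sections 5.1--5.2]{CPS11} that the diagonals still tend to reveal
the extreme singular values, and the tridiagonal structure is suggested
as a possible reason. It is proved in \cite{CPS11,CS14} that the exact
rank is revealed. We know of no worst-case analysis of \eqref{eq:loss}.

Here we show that the worst loss is of order
\begin{equation}\label{eq:law}
  \min\bigl\{k,\ \kappa_k,\ \sqrt{(\nu+1)\kappa_k}\bigr\}^{1/2},
\end{equation}
where $\nu$ bounds the number of negative eigenvalues of the square part
$T_k$ of $\uT$. Shifted one-dimensional Laplacians attain this order for
every combination of the three parameters. We find the best constants in
three extreme regimes, and we show that the diagonals of a single $L_k$
can be wrong by an exponential factor. Finally, we give a modified
estimate whose loss never exceeds $4$. Table~\ref{tab:summary} collects
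the results. All of them assume exact arithmetic and that $\uT$ has full
column rank.

Several ingredients are classical. The connection between a QR step and
multiplication of a spectral measure by $\lambda^2$ is found in Kautsky
and Golub \cite{KG83}, and the form of the inverse of a tridiagonal
matrix in Gantmacher and Krein \cite{GK02}. At the last iteration, the
decay bounds of Demko, Moss, and Smith \cite{DMS84} could be used to
bound the loss by $\kappa^{1/2}$, or $\kappa^{1/4}$ for definite $A$,
times a logarithmic factor. Inequality \eqref{eq:hardy} below is a form
of Muckenhoupt's weighted Hardy inequality \cite{M72}. Romanov and
Woracek \cite{RW20} proved criteria of this kind for canonical systems,
and Remling and Scarbrough \cite{RS20} obtained quantitative versions by
oscillation theory, which is also the method of our
Lemma~\ref{lem:riccati}. Our contributions are the law \eqref{eq:law},
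the best constants, and the observation that Muckenhoupt's quantity is
given by two scalars already present in MINRES-QLP.

Other ways to estimate condition numbers include Bischof's incremental
estimator for triangular matrices \cite{B90} and the recurrences of
Meurant and Tich\'y for CG on definite systems \cite{MT19}. Higham
\cite{H86} computes the $1$-norm condition number of a square tridiagonal
matrix of order $k$ in $O(k)$ operations. The estimate given here needs
$O(1)$ work per iteration and $O(1)$ storage, and its guarantee is
independent of $k$, $\kappa_k$, and the inertia.

\subsection{Notation}

Vector and matrix norms are $2$-norms, $e_j$ is a column of the identity,
and $\K_j=\mathrm{span}\{b,Ab,\dots,A^{j-1}b\}$. Scalars from MINRES-QLP
keep the names they have in \cite{CPS11}. Constants implied by $O(\cdot)$
are absolute.

\subsection{Overview}

Section~\ref{sec:review} recalls the estimate, and
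section~\ref{sec:directions} relates it to the structure of the MINRES
directions. Section~\ref{sec:bounds} bounds the loss, and
section~\ref{sec:examples} constructs the matching examples. The
corrected estimate is derived in section~\ref{sec:corrected}. Two
asymptotic arguments are placed in the appendices.

\section{The MINRES-QLP estimate}\label{sec:review}

The facts in the next two paragraphs are from
\cite[sections 2, 3, and 5]{CPS11}. The Lanczos process gives
$AV_k=V_{k+1}\uT$, where the columns of $V_k$ are an orthonormal basis of
$\K_k$. The tridiagonal matrix $\uT$ has subdiagonals
$\beta_2,\dots,\beta_{k+1}$, and its first $k$ rows form
$T_k=V_k^TAV_k$. The process ends at the first $\ell$ with
$\beta_{\ell+1}=0$, and we set $v_{\ell+1}=0$. We call $k$
\emph{admissible} if $\uT$ has rank $k$. Every $k<\ell$ is admissible,
and $k=\ell$ is admissible if and only if $b\in\mathrm{range}(A)$. In the
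remaining case $\gmin=\sigma_\ell=0$, so the estimate is exact. From now
on $k$ is admissible.

Each $R_j$ is a leading submatrix of $R_k$. We take its diagonals
$\gamma_j^{(2)}$ to be positive and write
\begin{equation}\label{eq:scalars}
  s_0=0,\qquad s_j=\beta_{j+1}/\gamma_j^{(2)},\qquad
  \epsilon_{j+1}=s_{j-1}\beta_{j+1}.
\end{equation}
The last two diagonals of $L_j$ are $\gamma_{j-1}^{(5)}$ and
$\gamma_j^{(4)}$. The MINRES directions are the columns $d_j$ of
$D_k=V_kR_k^{-1}$. The point $\tau_1d_1+\dots+\tau_jd_j$ minimizes the
residual norm over $\K_j$, and its residual $r_j$ has norm
$\phi_j=s_j\phi_{j-1}$, with $\phi_0=\norm b$. Thus $\phi_j>0$ for
$j<\ell$.

The condition estimate is $\kappa^{(k)}=\mathcal{A}^{(k)}/\gmin$, where
$\mathcal{A}^{(k)}$ is the largest of the column norms of $\uT$ and the
moduli of the diagonals of $L_1,\dots,L_k$. (This is
\cite[Algorithm 1]{CPS11}, with the initial $\gmin$ read as the entry of
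$R_1$.) Each row of $\uT$ has at most three nonzeros, so the
Cauchy--Schwarz inequality gives
$\norm{\uT}/\sqrt3\le\mathcal{A}^{(k)}\le\norm{\uT}$. Hence
\begin{equation}\label{eq:condloss}
  \Lambda_k\le\kappa_k/\kappa^{(k)}\le\sqrt3\,\Lambda_k .
\end{equation}

\begin{lemma}[$\gmin$ and the directions]\label{lem:columns}
Let $\mu=\max_{j\le k}\norm{d_j}^2$. Then
\[
  |\gamma_j^{(4)}|=1/\norm{d_j},\qquad \gmin=\mu^{-1/2},\qquad
  \sigma_k=1/\norm{D_k}.
\]
For $j\ge2$, the parallelogram spanned by $d_{j-1}$ and $d_j$ has area
$1/|\gamma_{j-1}^{(5)}\gamma_j^{(4)}|$.
\end{lemma}

\begin{proof}
We have $D_j=(V_jP_j)L_j^{-1}$, and $V_jP_j$ has orthonormal columns.
Column $i$ of the lower triangular matrix $L_j^{-1}$ therefore has norm
$\norm{d_i}$. It contains the entry $1/(L_j)_{ii}$, which is its only
nonzero if $i=j$. This gives the first two formulas, and the third
follows from $\norm{D_k}=\norm{R_k^{-1}}$. The last two columns of
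$L_j^{-1}$ vanish outside the trailing $2\times2$ block, whose
determinant gives the area.
\end{proof}

\section{The MINRES directions}\label{sec:directions}

By Lemma~\ref{lem:columns}, the loss is the ratio of $\norm{D_k}$ to the
largest column norm of $D_k$. We now describe $D_k$ by two scalar
sequences.

\subsection{Coordinates of $D_k$}

The vectors $q_j=Ad_j$ are orthonormal because $\uT^T\uT=R_k^TR_k$. The
first $j$ of them span $A\K_j$, so that
\begin{equation}\label{eq:b}
  b=\tau_1q_1+\dots+\tau_jq_j+r_j,\qquad r_j\perp q_1,\dots,q_j .
\end{equation}
Write $d_j=p_j(A)b$, where $p_j$ has degree $j-1$ and positive leading
coefficient, and define $a_j=p_j(0)$. In particular, $a_1>0$.

\begin{lemma}[coordinates and Wronskian]\label{lem:green}
Let $G_k$ be the symmetric matrix with entries $g_{ij}=a_i\tau_j$ for
$i\le j\le k$. Then
\begin{equation}\label{eq:green}
  d_j=\sum_{i=1}^k g_{ij}q_i+a_jr_k,\qquad G_k=R_k^{-T}T_kR_k^{-1}.
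\end{equation}
For $j<k$, the numbers $\xi_j\equiv q_{j+1}^TAq_j$ satisfy
\begin{equation}\label{eq:wronskian}
  \xi_j=s_j\gamma_{j+1}^{(2)}>0,\qquad
  a_j\tau_{j+1}-a_{j+1}\tau_j=1/\xi_j .
\end{equation}
Also $q_i^TAq_j=0$ if $|i-j|\ge2$.
\end{lemma}

\begin{proof}
The vector $d_j-a_jb$ lies in
$A\K_{j-1}=\mathrm{span}\{q_1,\dots,q_{j-1}\}$. By \eqref{eq:b}, we get
$q_i^Td_j=a_j\tau_i$ for $i\ge j$, and the part of $d_j$ orthogonal to
$q_1,\dots,q_k$ is $a_jr_k$. Since $q_i^Td_j=d_i^TAd_j$ is symmetric in
$i$ and $j$, both parts of \eqref{eq:green} follow.

The $p_j$ are orthonormal in the inner product
$\langle p,\tilde p\rangle=b^TA^2p(A)\tilde p(A)b$. With $\xi_0=0$ and
suitable $\alpha_j'$, they satisfy
\[
  \lambda p_j(\lambda)=\xi_jp_{j+1}(\lambda)+\alpha_j'p_j(\lambda)
   +\xi_{j-1}p_{j-1}(\lambda),\qquad j<k.
\]
Thus $Aq_j=\xi_jq_{j+1}+\alpha_j'q_j+\xi_{j-1}q_{j-1}$, which proves the
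last assertion. Comparing leading coefficients gives
$\xi_j=\beta_{j+1}\gamma_{j+1}^{(2)}/\gamma_j^{(2)}$. Set $\lambda=0$ in
the first recurrence and multiply the second by $b^T$:
\[
  0=\xi_ja_{j+1}+\alpha_j'a_j+\xi_{j-1}a_{j-1},\qquad
  b^TAq_j=\xi_j\tau_{j+1}+\alpha_j'\tau_j+\xi_{j-1}\tau_{j-1}.
\]
Eliminating $\alpha_j'$ shows that
$W_j=\xi_j(a_j\tau_{j+1}-a_{j+1}\tau_j)$ satisfies
$W_j-W_{j-1}=a_jb^TAq_j$, with $W_0=0$. As $Ab=q_1/a_1$, the right side
is $1$ for $j=1$ and $0$ otherwise.
\end{proof}

\begin{lemma}[sums of $1/\xi_j$]\label{lem:window}
Suppose $\norm{\uT}=1$. Then $\xi_j\le1$ for $j<k$, and for any $m$
consecutive indices $i,\dots,i+m-1$ in $\{1,\dots,k\}$,
\begin{equation}\label{eq:window}
  \sum_{j=i}^{i+m-2}1/\xi_j\ \ge\ 2(m-2).
\end{equation}
If $k=\ell$ and $T_\ell$ is positive definite, the right side may be
replaced by $4(m-2)$.
\end{lemma}

\begin{proof}
Assume $m\ge2$. Among $q_i,\dots,q_{i+m-1}$, let $u$ be the sum of those
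whose index has the parity of $k$, and let $v$ be the sum of the others.
Then $v\in\K_k$, so $\norm{Av}\le\norm v$ and
\[
  \sum_{j=i}^{i+m-2}\xi_j=u^TAv\le\norm u\norm v\le m/2 .
\]
For $m=2$ this says $\xi_i\le1$. The Cauchy--Schwarz inequality gives
$\sum1/\xi_j\ge2(m-1)^2/m\ge2(m-2)$. In the definite case,
$u^TAv=u^T(A-\frac12I)v\le m/4$, because $A-\frac12I$ has norm at most
$\frac12$ on $\K_\ell$.
\end{proof}

\subsection{The norm of $D_k$}

It is convenient to make the index continuous. Let $a(x)=a_j$ and
$\tau(x)=\tau_j$ for $j-1<x\le j$. On $[0,k]$ define
\[
  U(x)=\int_0^xa^2,\qquad \Phi(x)=\phi_k^2+\int_x^k\tau^2,\qquad
  B=\sqrt{U\Phi},\qquad
  y=\begin{bmatrix}y_1\\y_2\end{bmatrix}
   =\begin{bmatrix}a\sqrt\Phi\\ \tau\sqrt U\end{bmatrix}.
\]
Then $\Phi(j)=\phi_j^2$, $B(0)=0$, and $B>0$ on $(0,k)$. Between
integers, $\norm y^2=a^2\Phi+\tau^2U$ has derivative zero. Evaluating it
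at $x=j$ and using \eqref{eq:green}, we find
\begin{equation}\label{eq:y}
  \norm{y(x)}=\norm{d_j}\quad(j-1<x\le j),\qquad
  |(B^2)'|=|y_1^2-y_2^2|\le\mu .
\end{equation}
By \eqref{eq:wronskian}, the one-sided limits at an integer satisfy
\begin{equation}\label{eq:jump}
  \det\begin{bmatrix}y(j-)&y(j+)\end{bmatrix}=B(j)/\xi_j,
  \qquad 1\le j<k .
\end{equation}

\begin{lemma}[a Riccati equation]\label{lem:riccati}
After possibly changing the signs of all $\tau_j$, there is a number
$\lambda\in(0,\sigma_k]$ for which one of the following holds.
\begin{enumerate}
\item $\lambda B(k)\ge1$.
\item There are $x_1\in(0,k)$ and a continuous function $z$ on $(0,x_1]$
with $0\le z<1$ on $(0,x_1)$, $z(x_1)=1$, and, between integers,
\begin{equation}\label{eq:riccati}
  2B^2z'=2\lambda B\,(y_1+zy_2)^2-\norm y^2 .
\end{equation}
Moreover, $4\lambda B(x_1)\ge1$.
\end{enumerate}
In either case,
\begin{equation}\label{eq:hardy}
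  1/\sigma_k\le4\max_{0\le x\le k}B(x).
\end{equation}
\end{lemma}

\begin{proof}
For this proof only, put $a_{k+1}=0$ and $\tau_{k+1}=\phi_k$, and extend
$G_k$ to a symmetric matrix $G$ of order $k+1$ by the same formula. By
\eqref{eq:green}, the first $k$ columns of $G$ have the same Gram matrix
as $D_k$. Hence $\lambda\equiv1/\norm G\le\sigma_k$. Changing the signs
of all $\tau_j$ negates $G$, so we may assume $f=\lambda Gf$ for some
$f\ne0$. Regard $f$ as a step function on $[0,k+1]$, and set
$F(x)=\int_0^xaf$ and $H(x)=\int_x^{k+1}\tau f$. The eigenvalue equation
reads $f=\lambda(\tau F+aH)$. Therefore
\[
  F'=\lambda a(\tau F+aH),\quad H'=-\lambda\tau(\tau F+aH),\quad
  F(0)=0,\quad H(k)=\lambda\phi_k^2F(k).
\]
This is a nonzero solution of a linear system, so $F$ and $H$ have no
common zero. Up to the first zero of $H$, the ratio $\zeta=F/H$ satisfies
$\zeta(0)=0$ and $\zeta'=\lambda(a+\zeta\tau)^2\ge0$. Let
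$z=\zeta\sqrt{\Phi/U}$. Then $z\ge0$, and $z(0+)=0$ because $\zeta$ is
Lipschitz near $0$ and $U=a_1^2x$ there. Equation \eqref{eq:riccati}
follows from
\begin{equation}\label{eq:logder}
  U'/U-\Phi'/\Phi=\norm y^2/B^2 .
\end{equation}

Suppose $H$ has a first zero $x_0\le k$. To the left of $x_0$ and near
it, $\zeta\ge c/(x_0-x)$ and $\Phi\ge c(x_0-x)$ for some $c>0$. (If
$\Phi(x_0)=0$, then $x_0=k$ and $\tau_k^2=\phi_{k-1}^2>0$.) Thus
$z\to\infty$. If $H$ has no zero in $[0,k]$, then
$z(k)=1/(\lambda B(k))$. So unless case~1 holds, $z$ reaches $1$ at a
first point $x_1<k$. The left derivative there is nonnegative, and
$(y_1+y_2)^2\le2\norm y^2$ gives $4\lambda B(x_1)\ge1$.
\end{proof}

\section{Bounds on the loss}\label{sec:bounds}

The next theorem holds at every admissible iteration, whether or not
$Ax=b$ is compatible. By interlacing, its hypothesis on $T_k$ is
satisfied whenever $A$ satisfies it.

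\begin{theorem}\label{thm:upper}
Let $k$ be admissible, and suppose $T_k$ has at most $\nu$ negative
eigenvalues or at most $\nu$ positive eigenvalues. Then
\[
  1\le\Lambda_k\le\min\Bigl\{\sqrt k,\ \ \tfrac52\,\kappa_k^{1/2},\ \
     6\bigl((\nu+1)\kappa_k\bigr)^{1/4}\Bigr\}.
\]
\end{theorem}

\begin{proof}
From $\mu\le\norm{D_k}^2\le k\mu$ we get $1\le\Lambda_k\le\sqrt k$. Scale
$A$ so that $\norm{\uT}=1$. Then
\begin{equation}\label{eq:scaled}
  \mu\ge1,\qquad \kappa_k=1/\sigma_k,\qquad \Lambda_k^2=\kappa_k^2/\mu .
\end{equation}
By \eqref{eq:y}, \eqref{eq:jump}, and $\xi_j\le1$, we have $B(j)\le\mu$
for $0\le j<k$. Hence
\begin{equation}\label{eq:Bmax}
  B(x)^2\le\mu^2+\mu\le2\mu^2,\qquad 0\le x\le k .
\end{equation}
Now \eqref{eq:hardy} gives $\kappa_k\le4\sqrt2\,\mu$, so that
$\Lambda_k^2\le4\sqrt2\,\kappa_k$. This proves the second bound.

For the third, replace $A$ by $-A$ if necessary, so that $T_k$ has at
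most $\nu$ negative eigenvalues. A small positive shift of $A$ preserves
this property and makes $T_1,\dots,T_k$ nonsingular. By continuity we may
assume they are nonsingular. The last row of $G_j=R_j^{-T}T_jR_j^{-1}$
has the factor $\tau_j$, so every $\tau_j$ is nonzero. Put
$\theta_j=a_j/\tau_j$. Then $g_{ij}=\tau_i\theta_{\min(i,j)}\tau_j$,
and therefore
\begin{equation}\label{eq:inertia}
  T_k\ \text{ is congruent to }\
  \mathrm{diag}(\theta_1,\ \theta_2-\theta_1,\ \dots,\
     \theta_k-\theta_{k-1}).
\end{equation}
Thus $\theta_{j+1}<\theta_j$ for at most $\nu$ indices $j$.

On $(0,k)$ define $\omega(x)\in(0,\pi)$ by $\cot\omega=y_1/y_2$. Between
integers, \eqref{eq:logder} gives
\[
  |\omega'|=|\sin\omega\cos\omega|\,\norm y^2/(2B^2)\le\mu/(4B^2).
\]
At an integer $j$, the jump $\Delta_j$ of $\omega$ satisfies
$|\sin\Delta_j|\ge B(j)/\mu$ by \eqref{eq:jump}. If
$\theta_{j+1}>\theta_j$, then $-\pi<\Delta_j<0$, so
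$\Delta_j\le-B(j)/\mu$. Otherwise $0<\Delta_j<\pi$, so
$\Delta_j\le\pi-B(j)/\mu$.

Let $B_*=B(x_*)$ be the maximum of $B$, and let $w=B_*^2/(2\mu)$. By
\eqref{eq:y} and $B(0)=0$, the interval $(x_*-w,x_*)$ lies in $(0,k)$,
and $B^2\ge B_*^2/2$ on it. It contains at least $w-1$ integers. The
continuous motion of $\omega$ across it is at most $\frac14$, while the
total change of $\omega$ is at least $-\pi$. Consequently
\[
  \frac{(w-1)B_*}{\sqrt2\,\mu}\le\pi(\nu+1)+\frac14 .
\]
If $w\ge2$, then $w-1\ge w/2$, and we obtain
$B_*^3\le4\sqrt2(\pi+\frac14)(\nu+1)\mu^2\le20(\nu+1)\mu^2$. If $w<2$,
then $B_*^3<8\mu^{3/2}\le8\mu^2$. In both cases \eqref{eq:hardy} gives
$\kappa_k^3\le1280(\nu+1)\mu^2$, so that
$\Lambda_k^4\le6^4(\nu+1)\kappa_k$.
\end{proof}

With \eqref{eq:condloss}, the theorem shows that
$\kappa^{(k)}\ge\kappa_k^{1/2}/5$ for every symmetric $A$, and that
$\kappa^{(k)}\ge\kappa_k^{3/4}/11$ for semidefinite $A$. For large
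$\kappa_k$ the constants improve as follows.

\begin{theorem}\label{thm:sharp}
As $\kappa_k\to\infty$, uniformly over $A$, $b$, and admissible $k$,
\begin{equation}\label{eq:sharp1}
  \Lambda_k\le(27/16)^{1/4}\,\kappa_k^{1/2}
     \bigl(1+O(\kappa_k^{-1/2})\bigr).
\end{equation}
If $k=\ell$ and $T_\ell$ is positive definite, then
\begin{equation}\label{eq:sharp2}
  \Lambda_\ell\le\sqrt2\,\kappa_\ell^{1/4}
     \bigl(1+O(\kappa_\ell^{-1/4})\bigr).
\end{equation}
\end{theorem}

\begin{proof}
See Appendices \ref{app:indefinite} and \ref{app:definite}.
\end{proof}

\section{Worst-case examples}\label{sec:examples}

All examples use the following way of prescribing the directions.

\begin{lemma}[prescribed directions]\label{lem:realize}
Let $A$ be a nonsingular symmetric tridiagonal matrix of order $n$ with
nonzero subdiagonals, and let $b=A^{-1}e_1$. Then $\ell=n$ is admissible,
$\kappa_\ell=\kappa(A)\equiv\norm A\norm{A^{-1}}$, $q_j=\pm e_j$, and
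$d_j=\pm A^{-1}e_j$. In particular,
\[
  \Lambda_\ell=\norm{A^{-1}}\big/\max_j\norm{A^{-1}e_j}.
\]
\end{lemma}

\begin{proof}
We have $A\K_j=\mathrm{span}\{e_1,\dots,e_j\}$ for $j\le n$. This
determines $q_j$ up to sign. It also shows that $\ell=n$, so $T_\ell$ is
orthogonally similar to $A$.
\end{proof}

Since $\kappa^{(k)}$ is nondecreasing, these examples have
$\kappa^{(k)}\le\kappa(A)/\Lambda_\ell$ at \emph{every} iteration.

\subsection{Shifted Laplacians}

Let $S_n$ be the tridiagonal matrix of order $n$ with diagonals $2$ and
off-diagonals $-1$, and put $N=n+1$. Its eigenvalues are
$4\sin^2(i\pi/(2N))$ for $1\le i\le n$, and the squared entries of its
unit eigenvectors are at most $2/N$. Shifts of $S_n$ show that
Theorem~\ref{thm:upper} has the right order for all parameter values.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $\nu\ge0$ be integers and let $\kappa\ge1$. There are a
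nonsingular symmetric $A$ of order at most $k$, with $\kappa(A)\le\kappa$
and at most $\nu$ negative eigenvalues, and a vector $b$, such that
\[
  \Lambda_\ell\ge\tfrac1{33}
  \min\bigl\{k,\ \kappa,\ \sqrt{(\nu+1)\kappa}\bigr\}^{1/2}.
\]
\end{theorem}

\begin{proof}
Denote the minimum by $X$. If $X<12$, a matrix of order $1$ suffices.
Otherwise let $N=\lfloor X/6\rfloor\ge\max\{2,X/9\}$ and
$m=\min\{\nu+1,\lfloor N/2\rfloor\}$. Take
\[
  A=S_{N-1}-4\sin^2\frac{(m-\frac12)\pi}{2N}\,I,\qquad b=A^{-1}e_1 .
\]
The eigenvalues of $A$ are
\[
  \lambda_i=4\sin\frac{(i-m+\frac12)\pi}{2N}\,
             \sin\frac{(i+m-\frac12)\pi}{2N},
\]
and $m-1\le\nu$ of them are negative. The first angle has modulus at most
$\pi/2$, and the second lies in $[m\pi/(2N),3\pi/4]$. Hence
\[
  |\lambda_i|\ge4m\,|i-m+\tfrac12|/N^2,\qquad
  \sigma_\ell\le\lambda_m\le\pi^2m/N^2 .
\]
As $\norm A\le4$ and $\lfloor N/2\rfloor\ge N/3$, we have
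\[
  \kappa(A)\le2N^2/m\le\max\{2N^2/(\nu+1),\ 6N\}\le\kappa .
\]
Using $\sum_{i\in\mathbb Z}(i+\frac12)^{-2}=\pi^2$, we also have
$\mu\le(2/N)\sum_i\lambda_i^{-2}\le\pi^2N^3/(8m^2)$. Therefore
$\Lambda_\ell^2=1/(\mu\sigma_\ell^2)\ge8N/\pi^6\ge X/33^2$.
\end{proof}

\begin{example}\rm
The unshifted matrix $A=S_n$ already shows the effect. Its inverse has
entries $i(N-j)/N$ for $i\le j$. With $b=A^{-1}e_1$ we get
$\mu\sim N^3/48$, while $\sigma_\ell\sim\pi^2/N^2$. The loss is
asymptotic to $\sqrt{48N}/\pi^2$, which is about $70$ for $n=10^4$.
\end{example}

\subsection{Extremal matrices}

We use the standard inversion formula for single-pair matrices
\cite{GK02}. Let $G$ be symmetric of order $n\ge2$ with $g_{ij}=f_ih_j$
for $i\le j$. Suppose that $f_1$, $h_n$, and all
$w_j=f_jh_{j+1}-f_{j+1}h_j$ are nonzero. Then $G$ is nonsingular and
$A=G^{-1}$ is tridiagonal, with $A_{j,j+1}=1/w_j$ and
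\begin{equation}\label{eq:inverse}
  A_{11}=-\frac{f_2}{f_1w_1},\quad
  A_{jj}=\frac{f_{j+1}h_{j-1}-f_{j-1}h_{j+1}}{w_{j-1}w_j}\ \ (1<j<n),\quad
  A_{nn}=-\frac{h_{n-1}}{h_nw_{n-1}} .
\end{equation}

\begin{theorem}\label{thm:extremal}
For each $k$, the bound $\sqrt k$ in Theorem~{\rm\ref{thm:upper}} cannot
be reduced. The constants $(27/16)^{1/4}$ and $\sqrt2$ in
Theorem~{\rm\ref{thm:sharp}} cannot be reduced.
\end{theorem}

\begin{proof}
In each case we apply Lemma~\ref{lem:realize}. For the first assertion,
let $A$ be $\delta I$ plus the graph Laplacian of a path with $k$
vertices. As $\delta\downarrow0$, the matrix $\delta A^{-1}$ tends to the
orthogonal projector onto the constant vectors. Hence
$\Lambda_\ell\to\sqrt k$.

For the other two, let $\rho=1-\delta$, where $\delta\downarrow0$ and $n$
is even with $n\delta\to\infty$.

\emph{The definite case.} Take $f_j=\rho^{-j}$ and $h_j=\rho^j$, so that
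\begin{equation}\label{eq:kms}
  g_{ij}=\rho^{|i-j|}.
\end{equation}
The matrix $(1-\rho^2)A$ has off-diagonals $-\rho$ and diagonals
$1,1+\rho^2,\dots,1+\rho^2,1$. Thus $A$ is positive definite and
$\norm A\le2/\delta$. The squared column norms of $G$ satisfy
$\mu\le(1+\rho^2)/(1-\rho^2)\sim1/\delta$. The norm of $G$ is at least
its average row sum, which is asymptotic to $2/\delta$. Hence
$\kappa_\ell\ge|A_{12}|\norm G\to\infty$ and
\[
  \frac{\Lambda_\ell^4}{\kappa_\ell}
   =\frac{\norm G^3}{\mu^2\norm A}\ge4-o(1).
\]

\emph{The indefinite case.} Let $\chi_j=\cos(\pi/12)$ for odd $j$ and
$\chi_j=\sin(\pi/12)$ for even $j$. Then
\[
  \chi_j^2+\chi_{j+1}^2=1,\qquad
  |\chi_j^2-\chi_{j+1}^2|=\sqrt3/2,\qquad
  (\chi_j+\chi_{j+1})^2=3/2 .
\]
Take $f_j=\rho^{-j}\chi_j$ and $h_j=\rho^j\chi_{j+1}$. Here
$w_j=\rho\chi_j^2-\chi_{j+1}^2/\rho$, so the off-diagonals of $A$ have
modulus $2/\sqrt3+O(\delta)$. By \eqref{eq:inverse}, the interior
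diagonals are $O(\delta)$. The modulus of each corner diagonal is
$\tan(\pi/12)/\rho<1$ times that of the adjacent off-diagonal. Row sums
therefore give $\norm A\le4/\sqrt3+O(\delta)$.

Grouping consecutive terms in pairs, we obtain
\[
  \norm{Ge_j}^2=\chi_{j+1}^2\sum_{i\le j}\rho^{2(j-i)}\chi_i^2
    +\chi_j^2\sum_{i>j}\rho^{2(i-j)}\chi_{i+1}^2
    \le\frac1{1-\rho^4}\sim\frac1{4\delta}.
\]
All entries of $G$ are positive. Apart from $o(n)$ rows near the ends,
each row sum is asymptotic to $(\chi_1+\chi_2)^2/(2\delta)$. Hence
$\norm G\ge(3-o(1))/(4\delta)$. Again $\kappa_\ell\to\infty$, and
\[
  \frac{\Lambda_\ell^2}{\kappa_\ell}=\frac{\norm G}{\mu\norm A}
  \ge\frac{3\sqrt3}4-o(1)=\Bigl(\frac{27}{16}\Bigr)^{1/2}-o(1).
\]
\end{proof}

\subsection{The diagonals of a single factor}

The ratio of the extreme diagonals of one factor $L_k$ is proposed as a
condition estimate in \cite[Figure 5.2]{CPS11}. It has no guarantee like
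Theorem~\ref{thm:upper}. The minimum over earlier factors is essential.

\begin{theorem}\label{thm:single}
For every even $n\ge2$ there are a positive definite $A$ of order $n$ and
a vector $b$ such that $\ell=n$ and all diagonals of $L_\ell$ have
modulus $1$, although $1\le\norm A\le6$ and $\sigma_\ell\le2^{1-n/2}$.
\end{theorem}

\begin{proof}
For $0\le j\le n$, put $\psi_j=2^{-\min(j,n-j)}$ and
$\eta_j=(1-\psi_j^2)^{1/2}$, and put $\psi_{-1}=0$. Let $A$ be symmetric
and tridiagonal with
\[
  A_{j+1,j}=\eta_j,\qquad
  A_{jj}=(\psi_j+\eta_{j-1}^2\psi_{j-2})/\psi_{j-1}\le4,
\]
and let $b=A^{-1}e_1$. The leading principal minors of $A$ are
$\psi_1,\dots,\psi_n$. So $A$ is positive definite with determinant $1$,
and $1\le\norm A\le6$.

By Lemma~\ref{lem:realize}, $L_\ell L_\ell^T=(D_\ell^TD_\ell)^{-1}$
equals $A^2$ up to a diagonal similarity by signs. The product of the
first $j$ squared diagonals of $L_\ell$ is therefore the Gram determinant
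$N_j$ of the first $j$ columns of $A$. The Cauchy--Binet formula gives
$N_j=\psi_j^2+\eta_j^2N_{j-1}$ with $N_0=1$. Thus every $N_j$ is $1$.

Let $m=n/2$. The $(1,m)$ entry of the inverse of the leading $m\times m$
submatrix of $A$ has modulus
$\eta_1\cdots\eta_{m-1}/\psi_m\ge2^m(1-\sum_{j\ge1}4^{-j})^{1/2}
\ge2^{m-1}$. Interlacing gives $\sigma_\ell\le2^{1-m}$.
\end{proof}

\section{A corrected estimate}\label{sec:corrected}

Define $\hat\gamma_1=|\gamma_1^{(4)}|$ and
\begin{equation}\label{eq:new}
  \hat\gamma_j=|\gamma_j^{(4)}|\,
   \frac{|\gamma_{j-1}^{(5)}|}
        {\norm{[\gamma_{j-1}^{(5)}\ \ \epsilon_{j+1}]}}\quad(j\ge2),
  \qquad
  \hat\gamma_{\min}=\min_{j\le k}\hat\gamma_j .
\end{equation}
For $2\le j<\ell$, the fraction is the modulus of $c_{j+1,2}$, the cosine
of the first right reflector of iteration $j+1$ in
\cite[Algorithm 1]{CPS11}. Both of its arguments are already known in
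iteration $j$. No vector operation is needed.

\begin{theorem}\label{thm:new}
For every symmetric $A$, every $b\ne0$, and every admissible $k$,
\[
  \sigma_k\le\hat\gamma_{\min}\le\min\{\gmin,\ 4\sigma_k\},
  \qquad
  \frac{\kappa_k}{4\sqrt3}\le\frac{\mathcal{A}^{(k)}}{\hat\gamma_{\min}}
  \le\kappa_k .
\]
The constant $4$ in the first chain cannot be reduced, even for positive
definite $A$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:identity}
  1/\hat\gamma_j^2=\phi_{j-1}^2\,U(j).
\end{equation}
For $j=1$ this follows from $d_1=a_1b$. For $j\ge2$, let
$u=\sum_{i<j}a_iq_i$. By \eqref{eq:b} and \eqref{eq:green},
\[
  d_{j-1}=a_{j-1}r_{j-1}+\tau_{j-1}u,\qquad d_j=a_jr_{j-1}+\tau_ju,
\]
where $u\perp r_{j-1}$ and $\norm u^2=U(j-1)$. By \eqref{eq:wronskian},
these two vectors span a parallelogram of area $B(j-1)/\xi_{j-1}$. Also
$s_j\xi_{j-1}=\epsilon_{j+1}$ by \eqref{eq:scalars}. Thus
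Lemma~\ref{lem:columns} gives
\[
  \phi_j\norm u=s_jB(j-1)
   =\epsilon_{j+1}\big/|\gamma_{j-1}^{(5)}\gamma_j^{(4)}| .
\]
Since $\phi_{j-1}^2=\tau_j^2+\phi_j^2$, we obtain
\[
  \phi_{j-1}^2U(j)
  =\phi_{j-1}^2a_j^2+\tau_j^2\norm u^2+\phi_j^2\norm u^2
  =\norm{d_j}^2+\phi_j^2\norm u^2
  =\frac{1+\bigl(\epsilon_{j+1}/\gamma_{j-1}^{(5)}\bigr)^2}
        {\bigl(\gamma_j^{(4)}\bigr)^2},
\]
which is \eqref{eq:identity}.

For $i\le j$, the vector $d_i-a_ib\in A\K_{j-1}$ is orthogonal to
$r_{j-1}$, so $d_i^Tr_{j-1}=a_i\phi_{j-1}^2$. Hence \eqref{eq:identity}
says that
\[
  1/\hat\gamma_j=\norm{D_j^Tr_{j-1}}/\norm{r_{j-1}}\le\norm{D_k}
  =1/\sigma_k .
\]
Conversely, $B(x)^2\le U(j)\Phi(j-1)=1/\hat\gamma_j^2$ on $[j-1,j]$, so
\eqref{eq:hardy} gives $\hat\gamma_{\min}\le4\sigma_k$. The inequality
$\hat\gamma_{\min}\le\gmin$ follows from \eqref{eq:new} and
Lemma~\ref{lem:columns}. The second chain follows from the bounds on
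$\mathcal{A}^{(k)}$ in section~\ref{sec:review}.

For sharpness use the example \eqref{eq:kms}, in which $G_\ell$ equals
$G$ up to a diagonal similarity by signs. By \eqref{eq:identity},
$1/\hat\gamma_j$ is the norm of the rank-one block of $G$ in rows
$j,\dots,n$ and columns $1,\dots,j$. This norm is at most
$1/(1-\rho^2)$. Hence
$\hat\gamma_{\min}/\sigma_\ell\ge(1-\rho^2)\norm G\ge4-o(1)$.
\end{proof}

\begin{table}[t]
\caption{Worst ratio of each estimate to $\sigma_k$, with
$\kappa=\kappa_k$. Leading constants refer to $\kappa\to\infty$.}
\label{tab:summary}
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Estimate & Given & Ratio & Sharpness\\ \hline
$\gmin$ & $k$, $\kappa$, $\nu$
  & $\min\{k,\kappa,\sqrt{(\nu+1)\kappa}\}^{1/2}$ & up to constants\\
$\gmin$ & $k$ & $\sqrt k$ & exact\\
$\gmin$ & $\kappa$ & $(27/16)^{1/4}\kappa^{1/2}$ & leading constant\\
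$\gmin$ & $\kappa$; definite, $k=\ell$ & $\sqrt2\,\kappa^{1/4}$
  & leading constant\\ \hline
$\min_j|(L_k)_{jj}|$ & even $k$ & at least $2^{k/2-1}$ & lower bound\\ \hline
$\hat\gamma_{\min}$ & nothing & $4$ & exact\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

The running minimum used by MINRES-QLP is the reciprocal of the largest
column norm of $D_k$, whereas $\sigma_k$ is the reciprocal of its
$2$-norm. The two differ by at most $\sqrt k$, which accounts for the
good behavior seen in short runs. In long runs the worst gap follows
\eqref{eq:law}, and ordinary discrete Poisson and Helmholtz matrices
attain it for suitable $b$. Replacing $\gmin$ by $\hat\gamma_{\min}$
never worsens the estimate and confines $\sigma_k$ to
$[\hat\gamma_{\min}/4,\ \hat\gamma_{\min}]$.

Two questions remain. For semidefinite systems with $k<\ell$, we have
proved the bound $6\kappa_k^{1/4}$ but not the constant $\sqrt2$. We have
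also not analyzed the effect of rounding errors on \eqref{eq:new}.

\appendix

\section{Proof of the bound for indefinite systems}\label{app:indefinite}

Scale so that $\norm{\uT}=1$. By \eqref{eq:scaled}, inequality
\eqref{eq:sharp1} will follow from
\begin{equation}\label{eq:goalA}
  1/\sigma_k\le\tfrac{3\sqrt3}4\,\mu\,(1+O(\varepsilon)),\qquad
  \varepsilon\equiv\mu^{-1/2},
\end{equation}
because $\mu\ge\kappa_k/(4\sqrt2)$. Take $\lambda$ from
Lemma~\ref{lem:riccati}. If $\lambda\mu>1$, then $1/\sigma_k<\mu$. In
case~1 of the lemma, $1/\sigma_k\le B(k)\le\mu+\frac12$ by
\eqref{eq:Bmax}. So assume $\lambda\mu\le1$ and case~2. Then
$B_1\equiv B(x_1)$ lies in $[\mu/4,\sqrt2\,\mu]$.

\emph{Freezing the coefficients.} Let $w=\sqrt\mu$ and
$\mathcal I=[x_1-w,x_1]$. By \eqref{eq:y}, $B^2$ changes by at most
$\mu w\le16\varepsilon B_1^2$ over a distance $w$. For large $\mu$ it
follows that $\mathcal I\subset(0,k)$ and $B=B_1(1+O(\varepsilon))$ on
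$\mathcal I$. By \eqref{eq:logder} and \eqref{eq:riccati}, the functions
$U'/U$, $\Phi'/\Phi$, and $z'$ are $O(1/\mu)$ there. Hence
$z=1+O(\varepsilon)$ on $\mathcal I$, and each component of $y$ is
$1+O(\varepsilon)$ times the corresponding component of
\[
  \bar y(x)=\begin{bmatrix}a(x)\sqrt{\Phi(x_1)}&
                           \tau(x)\sqrt{U(x_1)}\end{bmatrix}^T .
\]
Since $\lambda B_1\le\sqrt2$, equation \eqref{eq:riccati} becomes
\[
  2B_1^2z'=2\lambda B_1(\bar y_1+\bar y_2)^2
           -(1+O(\varepsilon))\norm{\bar y}^2 .
\]
The integral of $z'$ over $\mathcal I$ is positive. With
$\Gamma=\int_{\mathcal I}\bar y\bar y^T$ and
$t=\mathrm{trace}\,\Gamma$, we conclude that
\begin{equation}\label{eq:average}
  1-O(\varepsilon)\le2\lambda B_1(1+2\Gamma_{12}/t),\qquad
  0<t\le\mu w(1+O(\varepsilon)).
\end{equation}

\emph{A lower bound for $\det\Gamma$.} The interval $\mathcal I$ contains
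$m\ge w-2$ consecutive intervals $(j-1,j]$. For these $j$ let
$u_j=[a_j\ \ \tau_j]^T$, and put $E=\sum u_ju_j^T$. By
\eqref{eq:wronskian}, $|\det[u_j\ \ u_{j+1}]|=1/\xi_j$, so $E$ is
positive definite. Choose $C$ with $\det C=1$ and
$CEC^T=\sqrt{\det E}\,I$. Then
\[
  2\sqrt{\det E}=\sum\norm{Cu_j}^2
  \ge\sum\norm{Cu_j}\norm{Cu_{j+1}}\ge\sum1/\xi_j\ge2(m-2)
\]
by Lemma~\ref{lem:window}, where the last two sums run over adjacent
pairs. Thus $\sqrt{\det\Gamma}\ge B_1\sqrt{\det E}\ge B_1(w-4)$.

\emph{The constant.} Put $s=2\sqrt{\det\Gamma}/t\in[0,1]$. The preceding
bounds give $2B_1\le s\mu(1+O(\varepsilon))$. Moreover
\[
  4\Gamma_{12}^2=4\Gamma_{11}\Gamma_{22}-4\det\Gamma\le t^2(1-s^2).
\]
Substituting in \eqref{eq:average} yields
\[
  1/\sigma_k\le1/\lambda\le
  \mu\,s\bigl(1+\sqrt{1-s^2}\bigr)(1+O(\varepsilon)).
\]
The maximum of $s(1+\sqrt{1-s^2})$ on $[0,1]$ is $3\sqrt3/4$, attained at
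$s=\sqrt3/2$. This proves \eqref{eq:goalA}.

\section{Proof of the bound for definite systems}\label{app:definite}

Let $k=\ell$, with $T_\ell$ positive definite and $\norm{T_\ell}=1$. Then
$r_\ell=0$, all $\tau_j$ are nonzero, and \eqref{eq:inertia} gives
$0<\theta_1<\dots<\theta_\ell$. Put $t_j=\log\theta_j$ and
$g_j=a_j\tau_j>0$, and define
\[
  h(t)=\sum_{i=1}^\ell g_ie^{-|t-t_i|},\qquad h_*=h(t_*)=\max_th(t).
\]
Since $g_{ij}^2=g_ig_je^{-|t_i-t_j|}$, Lemma~\ref{lem:green} gives
\begin{equation}\label{eq:string}
  \norm{d_j}^2=g_jh(t_j),\qquad
  1/\xi_j=2\sqrt{g_jg_{j+1}}\,\sinh\frac{t_{j+1}-t_j}2 .
\end{equation}
On $(j-1,j]$ we have $g_jh(t_j)=\norm y^2\ge2|y_1y_2|=2g_jB$. Hence
$B\le h_*/2$, and \eqref{eq:hardy} gives $\kappa_\ell\le2h_*$. We show
that
\begin{equation}\label{eq:goalB}
  h_*^3\le\tfrac12\mu^2(1+O(w)),\qquad w\equiv\mu^{-1/6}.
\end{equation}
Then $\Lambda_\ell^4=\kappa_\ell^4/\mu^2\le4\kappa_\ell(1+O(w))$. This is
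\eqref{eq:sharp2}, because Theorem~\ref{thm:upper} with $\nu=0$ gives
$w=O(\kappa_\ell^{-1/4})$.

\emph{Counting nodes near $t_*$.} For $|t-t_*|\le w$ we have
$h(t)\ge e^{-w}h_*$. Every node $t_j$ in this range therefore has
$g_j\le\bar g\equiv e^w\mu/h_*$. Suppose $m$ nodes lie in
$[t_*-x,t_*+x]$, where $0\le x\le w$. They have consecutive indices. By
Lemma~\ref{lem:window}, \eqref{eq:string}, and the superadditivity of
$\sinh$ on $[0,\infty)$, we get $4(m-2)\le2\bar g\sinh x$. Consequently
\[
  \Sigma(x)\equiv\sum_{|t_j-t_*|\le x}g_j
  \le2\bar g+\tfrac12\bar g^2\sinh x .
\]

\emph{Using the maximum.} For $s\ge0$, the expression
$2e^{-s}\cosh w-e^{-|s-w|}-e^{-s-w}$ equals $2\sinh(w-s)$ if $s\le w$ and
is zero otherwise. Take $s=|t_j-t_*|$, multiply by $g_j/2$, and sum over
$j$. Since $h(t_*\pm w)\le h_*$,
\begin{align*}
  (\cosh w-1)h_*
  &\le\sum_{|t_j-t_*|\le w}g_j\sinh(w-|t_j-t_*|)
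   =\int_0^w\cosh(w-x)\,\Sigma(x)\,dx\\
  &\le\cosh w\,\bigl(2\bar gw+\tfrac12\bar g^2(\cosh w-1)\bigr).
\end{align*}
As $\cosh w-1\ge w^2/2$, we obtain
$h_*\le(\frac12\bar g^2+4\bar g/w)\cosh w$. In proving \eqref{eq:goalB}
we may assume $h_*^3\ge\mu^2/2$. Then $\bar g=O(\mu^{1/3})$, so
$\bar g/w=O(\mu^{1/2})=O(wh_*)$. It follows that
\[
  h_*(1-O(w))\le\frac{\mu^2}{2h_*^2}\,(1+O(w)),
\]
which gives \eqref{eq:goalB}.

\end{document}
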